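# Explaining Losers under the Strong Superset Property: A Threshold between Kings and 3-Kings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destructive minimal support explains a defeat by a set of pairwise comparisons under which the candidate loses whatever the other comparisons are. For $m$ candidates, Contet, Grandi and Mengin showed that $m-1$ comparisons suffice for the uncovered set, while the top cycle may need $\lfloor m^2/4\rfloor$. We ask how short these explanations can be for tournament solutions with the strong superset property, which says that withdrawing losers does not change the winners. For $m\ge 8$, we prove that every refinement of the uncovered set with this property needs at least $(m-5)^2/14$ comparisons for some loser. A single tournament is hard for all of these solutions, including the minimal covering set and the bipartisan set. In contrast, we construct a stable, neutral and monotonic refinement of the 3-kings, and hence of the top cycle, whose losers all have supports of size $O(m\log m\,(\log\log m)^4)$. Within their respective classes of solutions, the first bound is optimal up to a constant factor and the second up to a polylogarithmic factor.

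## 1 Introduction

How much of an election must a candidate see to be convinced of having lost? Contet, Grandi and Mengin [12] measure this by the size of a smallest *destructive minimal support*, a set of pairwise comparisons that already rules the candidate out. Their work builds on necessary and possible winners in partial tournaments [2] and on their study of explanations for winners [13]. Among their six tournament solutions, the top cycle is the only one whose supports grow quadratically with the number $m$ of candidates. For the uncovered set, $m-1$ comparisons always suffice.

The top cycle does, however, offer a guarantee that the uncovered set lacks: nobody can claim that the outcome would have been different had some losers stayed out of the race. This is the *strong superset property* [3], one of the two halves of *stability* [9]. Stable solutions have been studied extensively [4, 7], most recently in Brandt's characterization of the bipartisan set [5]. The uncovered set offers a guarantee of its own, since a rule based on the majority relation is Pareto optimal exactly when it selects only uncovered candidates [8].

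The bounds of [12] therefore suggest two improvements. One could try to obtain the strong superset property inside the uncovered set while keeping explanations short. One could also try to shorten the explanations of the top cycle by refining it, while keeping stability. We show that the first is impossible and the second is possible. We also locate the transition in the hierarchy of $k$-kings [10], which runs from the uncovered set ($k=2$) to the top cycle: it lies between $k=2$ and $k=3$.

The closest earlier lower bounds, apart from [12], are those of Maiti and Dey [18]. They show that computing the bipartisan set, among other solutions, requires $\Omega(m^2)$ edge queries. Such bounds do not imply that any individual loser is hard to explain. Indeed, the same query bound holds for the uncovered set, whose supports are linear. We are not aware of an earlier superlinear lower bound on destructive supports for the minimal covering set or the bipartisan set.

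We use two classical tools. Our lower bounds come from disjoint sets of edge reversals, which is Nisan's block sensitivity argument [19]. Our new solution uses sparse approximate equilibria, obtained by the sampling method of Althöfer [1] and of Lipton and Young [17]. Sparse approximations of maximal lotteries have recently been used in voting by Charikar, Ramakrishnan and Wang [11].

**Paper structure.** Section 2 fixes notation and axioms. Section 3 recalls destructive minimal supports and defines their worst-case size. Section 4 contains the two constructions, a hard tournament and a new solution called the *panel set*. Section 5 derives the bounds summarized in Table 1. The proofs omitted from Section 5 are in the appendix.

| Solutions | Lower bound | Upper bound |
|---|---|---|
| Uncovered set [12] | $m-1$ | $m-1$ |
| Top cycle [12] | $\lfloor m^2/4\rfloor$ | $\lfloor m^2/4\rfloor$ |
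| SSP refinements of the uncovered set (Theorem 3) | $(m-5)^2/14$ | $\lfloor m^2/4\rfloor$ |
| SSP refinements of the $k$-kings, $k\ge3$, or of the top cycle (Theorem 4) | $m-1$ | $O(m\log m\,(\log\log m)^4)$ |

**Table 1.** Worst-case size of a smallest destructive minimal support with $m\ge8$ candidates. SSP is the strong superset property. In the last two rows, the lower bound holds for every solution in the class, and the upper bound holds for one stable solution in the class.

## 2 Preliminaries

A *tournament* $G$ on a finite nonempty set $\mathcal C$ of candidates has exactly one directed edge between any two candidates. We write $x\to z$ when $x$ beats $z$, and $G[A]$ for the tournament induced by $A\subseteq\mathcal C$. Tournaments are unweighted, except in Corollary 2.

Let $g(x,z)$ be $1$ if $x\to z$, $-1$ if $z\to x$, and $0$ if $x=z$. Let $D[x]=\{x\}\cup\{z: x\to z\}$. A candidate $w$ *covers* $z$ if $w\to z$ and there is no $x$ with $z\to x\to w$.

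A *tournament solution* $S$ assigns to each tournament a nonempty set $S(G)$ of winners. It *refines* $S'$ if $S(G)\subseteq S'(G)$ for all $G$. We use the following solutions (see [6, 10]).

- The *$k$-kings* are the candidates that reach every other candidate by a path of length at most $k$.
- The *uncovered set* (UC) is the set of 2-kings, or equivalently of candidates that nobody covers.
- The *top cycle* (TC) is the set of candidates that reach every other candidate.
- A set $B$ is *covering* if each $y\notin B$ is covered in $G[B\cup\{y\}]$. Dutta [14] proved that one covering set is contained in all the others. It is the *minimal covering set* (MC).
- The *maximal lottery* is the unique probability vector $\pi$ with $\sum_x\pi(x)g(x,z)\ge0$ for all $z$. Its support is the *bipartisan set* (BP) [16].

We consider the following conditions, each required for all $G$ and all nonempty $A,A'\subseteq\mathcal C$.

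- The *strong superset property* $\widehat\alpha$: if $S(G)\subseteq A$, then $S(G[A])=S(G)$.
- Its weakening $\widehat\alpha_\supseteq$: if $S(G)\subseteq A$, then $S(G[A])\supseteq S(G)$.
- The condition $\widehat\gamma$: if $S(G[A])=S(G[A'])$, then $S(G[A\cup A'])=S(G[A])$.

A solution is *stable* if it satisfies $\widehat\alpha$ and $\widehat\gamma$. It is *neutral* if it commutes with renaming the candidates. It is *monotonic* if a winner still wins when one of its defeats is turned into a victory. The solutions TC, MC and BP are stable, and the last two refine UC [6].

We need the minimax theorem in the following form.

**Minimax theorem for symmetric games.** *For every rational skew-symmetric matrix $M$, there is a rational probability vector $\pi$ such that $\sum_x\pi(x)M(x,z)\ge0$ for all $z$, with equality whenever $\pi(z)>0$.*

## 3 Destructive Minimal Supports in the Worst Case

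A *partial sub-tournament* $\mathcal X\subseteq G$ keeps all candidates and some of the edges. Its size $|\mathcal X|$ is its number of edges. A *completion* of $\mathcal X$ is any tournament on $\mathcal C$ that contains it.

**Definition 1 ([12]).** Given a solution $S$, a tournament $G$ and $l\notin S(G)$, a *destructive minimal support* (dMS) for $l\notin S(G)$ is an inclusion-minimal $\mathcal X\subseteq G$ such that $l$ loses in every completion of $\mathcal X$. An *SdMS* is a dMS of smallest size.

**Definition 2.** Given a solution $S$, let $\mathrm{ds}_S(m)$ be the largest size of an SdMS for $l\notin S(G)$, over all tournaments $G$ with $m$ candidates and all losers $l$.

For an upper bound it suffices to exhibit a small $\mathcal X$ in all of whose completions $l$ loses, since $\mathcal X$ then contains a dMS. For lower bounds we use block sensitivity.

**Lemma 1.** *Given $l\notin S(G)$, let $F_1,\dots,F_N$ be pairwise disjoint sets of edges of $G$ such that, for each $j$, reversing the edges of $F_j$ makes $l$ a winner. Then every dMS for $l\notin S(G)$ has size at least $N$.*

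*Proof.* A partial sub-tournament that avoids some $F_j$ has a completion in which $l$ wins. So a dMS meets every $F_j$. ∎

## 4 Forcing Winners and Dismissing Losers

### 4.1 Refinements of the Uncovered Set

To apply Lemma 1 to an unknown solution, we need tournaments in which the axioms alone force a given candidate to win. The following notion isolates what we use from the axioms.

**Definition 3.** If $w\to z$, a *defender* of $z$ against $w$ is a candidate $x$ with $z\to x\to w$. A nonempty set $Z\subseteq\mathcal C$ is *self-defending* if, for every $z\in Z$ and every $w\in\mathcal C$ with $w\to z$, it contains a defender of $z$ against $w$.

**Lemma 2.** *If $S$ refines UC and satisfies $\widehat\alpha_\supseteq$, then $S(G)$ is self-defending for every $G$.*

*Proof.* Let $Z=S(G)$, $z\in Z$ and $w\to z$. By $\widehat\alpha_\supseteq$, the candidate $z$ wins in $G[Z\cup\{w\}]$, so it is uncovered there. It therefore has a defender against $w$, and this defender lies in $Z$. ∎

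Call a tournament *nested* if it is a single candidate, or if it consists of a nested tournament on a set $M$ and two more candidates $u,v$ such that $u$ beats all of $M$, all of $M$ beats $v$, and $v\to u$. These tournaments are iterated products of 3-cycles.

Equivalently, the candidates can be listed as $w_1,\dots,w_{2s+1}$ so that all edges go forward in the list, except for $w_{2s+2-j}\to w_j$ with $1\le j\le s$.

**Lemma 3.** *A self-defending set of a nested tournament contains all its candidates.*

*Proof.* We use induction, the case of one candidate being trivial. Let $Z$ be self-defending, and consider the cyclically ordered blocks $\{u\},M,\{v\}$.

Take $z\in Z$ and any $w$ in the block that beats the block of $z$. A defender of $z$ against $w$ cannot lie in the block of $z$, which $w$ beats. It cannot lie in the block of $w$, which beats $z$. So it lies in the third block. Repeating this argument shows that $Z$ meets all three blocks.

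If $z,w\in M$, neither $u$ nor $v$ defends $z$ against $w$. Hence $Z\cap M$ is self-defending in the tournament on $M$, and $M\subseteq Z$ by induction. ∎

We now build the hard tournament.

**Definition 4.** Given $p\ge1$ and $q\ge0$, list $5p+q+2$ candidates as

$$a_1,c_1,h_1,\ \dots,\ a_p,c_p,h_p,\quad a_{p+1},\ l,\ y_1,\dots,y_q,\quad d_p,b_p,\ \dots,\ d_1,b_1 .$$

In the tournament $G_{p,q}$, all edges go forward in this list, except for the *backward* edges

$$b_i\to a_i,\qquad d_i\to c_i,\qquad d_i\to h_i,\qquad l\to h_i\qquad(1\le i\le p).$$

For $1\le i\le p$, let

$$Y_i=\{y_1,\dots,y_q\}\cup\{h_j,d_j: i<j\le p\}\cup\{b_j: i+1<j\le p\}.$$

For $y\in Y_i$, let $F_{i,y}=\{(a_i,y),(c_i,y)\}$, and let $G^{i,y}$ be obtained from $G_{p,q}$ by reversing these two edges.

The candidates $a_i,b_i,c_i,d_i$ form a nested tournament. Each $h_i$ is a weaker copy of $c_i$, and $l$ loses because its only defenders against $a_{p+1}$ are these copies. Reversing $F_{i,y}$ starts a chain of eliminations, after which $h_i$ and $l$ cannot be left out.

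**Example 1.** For $p=q=1$, the list is $a_1,c_1,h_1,a_2,l,y_1,d_1,b_1$. Reverse $F_{1,y_1}$. Then $y_1$ covers $b_1$. Without $b_1$, neither $c_1$ nor $d_1$ has a defender against $a_1$. The remaining candidates $a_1,h_1,a_2,l,y_1$ form a nested tournament, so a self-defending set contains all five.

**Theorem 1.** *Given $p\ge1$ and $q\ge0$:*

*i. no self-defending set of $G_{p,q}$ contains $l$;*

*ii. for all $1\le i\le p$ and $y\in Y_i$, every self-defending set of $G^{i,y}$ contains $l$.*

*Proof.* (i) The candidates beating $c_t$ are $d_t$ and those listed before $c_t$. The candidate $h_t$ beats none of them, so $c_t$ covers $h_t$. Hence no self-defending set contains any $h_t$. The defenders of $l$ against $a_{p+1}$ are exactly $h_1,\dots,h_p$, so no self-defending set contains $l$.

(ii) Let $Z$ be self-defending in $G^{i,y}$. The backward edges of this tournament are those of Definition 4, together with $y\to a_i$ and $y\to c_i$. Define:

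- $U$, the set of candidates listed before $a_i$;
- $I$, the set of candidates listed strictly between $a_i$ and $b_i$;
- $O$, the set of candidates listed after $b_i$.

Every backward edge leaving $O$ enters $U$. Every backward edge entering $U$ leaves $O\cup\{l\}$. By the definition of $Y_i$, we have $y\in I$ and

$$h_i,\ a_{i+1},\ l\ \text{ beat } y,\qquad y\ \text{ beats }\ a_i,\ c_i,\ b_{i+1},\ d_i,\ b_i. \tag{1}$$

Here and below, mentions of $b_{i+1}$ are to be ignored when $i=p$.

*Step 1: $h_t\notin Z$ for $t<i$.* No edge at $c_t$ or $h_t$ was reversed, so $c_t$ still covers $h_t$.

*Step 2: $b_i\notin Z$.* The candidate $b_i$ beats exactly $\{a_i\}\cup O$. The candidate $y$ beats all of these and $b_i$, so it covers $b_i$.

*Step 3: if $z\in I$ and $y\to z$, then $z\notin Z$.* The candidates beating $a_i$ are those of $U\cup\{b_i,y\}$. In particular $a_i\to z$. By (1), $z\ne l$, so $z$ beats no member of $U$. It does not beat $y$ either. Its only possible defender against $a_i$ is thus $b_i$, which Step 2 excludes. By (1), this step applies to $c_i$, $d_i$ and $b_{i+1}$.

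*Step 4: if $z\in I\setminus\{h_i,a_{i+1},l\}$ and $z\to y$, then $z\notin Z$.* By (1), $z$ is none of $c_i,d_i,b_{i+1}$. Hence $z$ is listed after $a_{i+1}$, and $a_{i+1}\to z$. A defender of $z$ against $a_{i+1}$ is either $b_{i+1}$, which Step 3 excludes, or a candidate listed before $a_{i+1}$. The latter is impossible, because all backward edges entering such candidates leave $O\cup\{b_i,d_i,l,y\}$, and this set does not contain $z$.

By Steps 1 to 4, $Z$ is contained in the set $W$ of the candidates

$$a_1,c_1,\dots,a_{i-1},c_{i-1},\quad a_i,\ h_i,\ a_{i+1},\ l,\ y,\quad d_{i-1},b_{i-1},\dots,d_1,b_1 .$$

With respect to this new list, the backward edges of $G^{i,y}[W]$ are exactly $b_t\to a_t$ and $d_t\to c_t$ for $t<i$, together with $y\to a_i$ and $l\to h_i$. So $G^{i,y}[W]$ is nested. Since $Z$ is self-defending in it, Lemma 3 gives $Z=W$, and $l\in Z$. ∎

### 4.2 The Panel Set

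We now look for a stable solution whose losers can be recognized from a few edges. The idea is to let a small multiset of candidates, which approximates a maximal lottery, vouch for each defeat.

Two difficulties arise. First, a tournament can have very different approximate maximal lotteries, and removing a loser could create new ones. We handle this by requiring the multiset to beat, on average, both the loser and every candidate that the loser beats. Second, a size limit depending on $m$ would change when losers withdraw. We therefore allow multisets of every size, but require larger ones to be more accurate.

For a multiset $P$ of $r\ge1$ candidates, counted with multiplicity, let

$$g(P,z)=\frac1r\sum_{x\in P}g(x,z),\qquad \tau(r)=\frac1{100}\Big(1+\frac1{\log_2(2r)}\Big).$$

The tolerance $\tau$ is decreasing, and $\frac1{100}<\tau(r)\le\frac1{50}$.

**Definition 5.** A multiset $P$ of $r\ge1$ candidates is a *panel* of $G$ if

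- (P1) $g(P,z)\ge-\tau(r)$ for every $z\in\mathcal C$, and
- (P2) $g(P,z)\le\frac1{10}+\tau(r)$ for every member $z$ of $P$.

A panel *dismisses* a candidate $l$ if

- (P3) $g(P,z)\ge\frac1{10}-\tau(r)$ for every $z\in D[l]$.

The *panel set* $\mathrm{PS}(G)$ consists of the candidates that no panel of $G$ dismisses.

**Example 2.** Let $N=101t$ with $t$ odd. Take two copies of the tournament on $\mathbb Z_N$ in which $x$ beats $x+1,\dots,x+\frac{N-1}2$, and let the first copy beat the second. For the top cycle, each loser needs all $N^2=m^2/4$ edges between the copies [12].

Let $P$ consist of the 101 multiples of $t$ in the first copy. Then $|g(P,z)|\le\frac1{101}$ on the first copy and $g(P,z)=1$ on the second. So $P$ is a panel that dismisses each $l$ in the second copy, and the edges at $P$ and $l$ suffice to check this.

The key property is that a candidate dismissed by one panel is beaten by *every* panel, and by a larger margin than (P3) asks for. As in the usual comparison of two optimal strategies, we play the two panels against each other.

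**Lemma 4.** *Given a tournament $G$ and $A,A'\subseteq\mathcal C$, let $P$ be a panel of $G[A]$ and $P'$ a panel of $G[A']$, with all members of both in $A\cap A'$. If $P'$ dismisses $y$ in $G[A']$, then $g(P,y)\ge\frac15$.*

*Proof.* Let $\omega$ be the fraction of the members of $P$ that lie in $D[y]$. By (P1) and (P3) for $P'$, the average of $g(P',z)$ over $z\in P$ is at least $\frac\omega{10}-\frac1{50}$. By (P1) for $P$, the average of $g(P,z)$ over $z\in P'$ is at least $-\frac1{50}$.

Since $g$ is skew-symmetric, these two averages sum to zero. Thus $\omega\le\frac25$. Every member of $P$ outside $D[y]$ beats $y$, so $g(P,y)\ge1-2\omega\ge\frac15$. ∎

Take $A=A'=\mathcal C$. Since $\frac1{10}+\frac1{50}<\frac15$, Lemma 4 and (P2) give:

$$\text{every member of a panel of } G \text{ belongs to } \mathrm{PS}(G). \tag{2}$$

To dismiss a candidate $l$ that is not a 3-king, we give a bonus to $D[l]$ in the tournament game. An optimal strategy still puts little weight on this set.

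**Lemma 5.** *Every candidate that is not a 3-king of $G$ is dismissed by a panel of $G$.*

*Proof.* Suppose that $l$ does not reach $v$ by a path of length at most 3. Let $L=D[l]$, and let $\chi$ be the indicator function of $L$. Then $v\notin L$, and $v$ beats all of $L$.

Apply the minimax theorem to $M(x,z)=g(x,z)+\frac{\chi(x)-\chi(z)}{10}$. The resulting vector $\pi$ is rational, so it is the frequency vector of a multiset $P$. With $\omega=\sum_{x\in L}\pi(x)$, we get

$$g(P,z)\ge\frac{\chi(z)-\omega}{10}\quad\text{for all } z,\text{ with equality for the members of } P. \tag{3}$$

We show that $\omega\le\frac1{10}$. Fix $z\in L$. Every candidate $x$ satisfies $g(x,z)\ge g(x,v)$. This is immediate if $v\to x$ or $x=v$. If $x\to v$, then $l$ does not reach $x$ in at most two steps, so $x\to z$. Keeping only the terms with $x\in L$, we obtain

$$g(P,z)-g(P,v)\ \ge\ \sum_{x\in L}\pi(x)\big(g(x,z)+1\big).$$

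Multiply by $\pi(z)$ and sum over $z\in L$. By skew-symmetry, the right-hand side becomes $\omega^2$. By (3), $g(P,z)-g(P,v)\le\frac{1-\omega}{10}+\frac\omega{10}=\frac1{10}$ whenever $\pi(z)>0$, so the left-hand side becomes at most $\frac\omega{10}$. Hence $\omega\le\frac1{10}$.

Now (3) shows that $g(P,z)$ is at least $-\frac1{100}$ everywhere, at most $\frac1{10}$ on the members of $P$, and at least $\frac1{10}-\frac1{100}$ on $L$. As $\tau>\frac1{100}$, conditions (P1), (P2) and (P3) hold. ∎

**Theorem 2.** *The panel set is a stable, neutral and monotonic tournament solution. It contains the bipartisan set and refines the 3-kings.*

*Proof.* The maximal lottery is the frequency vector of a multiset $P$ with $g(P,z)\ge0$ for all $z$, and with equality on its members. This multiset is a panel, so (2) gives $\varnothing\neq\mathrm{BP}(G)\subseteq\mathrm{PS}(G)$. By Lemma 5, PS refines the 3-kings. Neutrality is clear.

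*Condition $\widehat\alpha$.* Let $\mathrm{PS}(G)\subseteq A$ and $l\in A$. If a panel of $G$ dismisses $l$, then its members lie in $A$ by (2). It is thus a panel of $G[A]$ and dismisses $l$ there.

Conversely, let $P$ be a panel of $G[A]$ that dismisses $l$. Each $y\notin A$ is dismissed by some panel of $G$, whose members lie in $A$ by (2). Lemma 4 with $A'=\mathcal C$ gives $g(P,y)\ge\frac15$. So the inequalities in (P1) and (P3) also hold at every $y\notin A$, and $P$ is a panel of $G$ that dismisses $l$. Hence $\mathrm{PS}(G[A])=\mathrm{PS}(G)$.

*Condition $\widehat\gamma$.* Let $\mathrm{PS}(G[A])=\mathrm{PS}(G[A'])=Z$. By (2), the panels of both tournaments have all their members in $Z\subseteq A\cap A'$. Let $l\in A\setminus Z$ be dismissed by a panel $P$ of $G[A]$. Each $y\in A'\setminus A$ is dismissed in $G[A']$, so $g(P,y)\ge\frac15$ by Lemma 4. Hence $P$ is a panel of $G[A\cup A']$ that dismisses $l$.

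The same argument applies to $l\in A'\setminus Z$. Thus $\mathrm{PS}(G[A\cup A'])\subseteq Z\subseteq A$, and $\widehat\alpha$ gives $\mathrm{PS}(G[A\cup A'])=Z$.

*Monotonicity.* We prove the contrapositive. Let a panel $P$ dismiss $l$, and turn a victory of $l$ into a defeat. By (2), $l$ is not a member of $P$. Therefore $g(P,z)$ is unchanged for $z\ne l$, the value $g(P,l)$ does not decrease, and $D[l]$ shrinks. So $P$ is still a panel and still dismisses $l$. ∎

## 5 Bounds on Smallest Destructive Minimal Supports

For each class of solutions, we give a lower bound valid for the whole class and an upper bound for one stable member.

**Uncovered Set.** The sets $F_{i,y}$ are pairwise disjoint, so it remains to choose $p$ and count them.

**Theorem 3.** *Given $m\ge8$ and a tournament solution $S$ that refines UC and satisfies $\widehat\alpha_\supseteq$,*

$$\mathrm{ds}_S(m)\ \ge\ \frac{(m-5)^2}{14}.$$

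*The same tournament and the same loser witness this bound for all such $S$. Moreover, $\mathrm{ds}_{\mathrm{MC}}(m)\le\lfloor m^2/4\rfloor$.*

*Proof of the lower bound.* Let $p=\lfloor\frac{m-1}7\rfloor\ge1$ and $q=m-5p-2\ge2p-1$. By Lemma 2 and Theorem 1, $l\notin S(G_{p,q})$, while $l\in S(G^{i,y})$ for all $i$ and all $y\in Y_i$.

An edge $(a_i,y)$ or $(c_i,y)$ determines the pair $(i,y)$, so the sets $F_{i,y}$ are pairwise disjoint. Their number is

$$pq+2\binom p2+\binom{p-1}2=pm-\frac72p^2-\frac92p+1=\frac{(m-\frac92)^2}{14}+1-\frac72\Big(p-\frac{m-\frac92}7\Big)^2 .$$

Our choice of $p$ makes the last square at most $\frac14$. The number of sets thus exceeds $(m-5)^2/14$, and Lemma 1 applies. ∎

In particular, both MC and BP need supports of size $\Theta(m^2)$ in the worst case.

The hypothesis $\widehat\alpha_\supseteq$ cannot be replaced by the opposite inclusion, since UC satisfies that inclusion [4] and has supports of size $m-1$. Nor can it be weakened to idempotence, which is its special case $A=S(G)$. Indeed, selecting the candidate with the most victories, with ties broken by a fixed order, is idempotent and refines UC. Under this rule, the $2m-3$ edges at a loser and at the winner explain the defeat.

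The same tournament shows that a second round of removing covered candidates already has a quadratic cost. Let $\mathrm{UC}^2(G)=\mathrm{UC}(G[\mathrm{UC}(G)])$.

**Corollary 1.** *Given $m\ge8$ and a solution $S$ with $\mathrm{BP}(G)\subseteq S(G)\subseteq\mathrm{UC}^2(G)$ for all $G$, we have $\mathrm{ds}_S(m)\ge(m-5)^2/14$.*

**Weighted Uncovered Set.** An $n$-weighted tournament has nonnegative integer weights with $\mu(x,z)+\mu(z,x)=n$ for $x\ne z$. Partial sub-tournaments lower the weights, completions raise them back to a sum of $n$ per pair, and size is total weight [12].

We use one property of the weighted uncovered set: it excludes $z$ whenever some $w$ satisfies $\mu(w,z)>\mu(z,w)$ and $\mu(w,x)\ge\mu(z,x)$ for all $x\notin\{w,z\}$. Its smallest supports have size $O(nm)$ [12]. Requiring $\widehat\alpha_\supseteq$ again costs a factor of order $m$.

**Corollary 2.** *Given $n\ge1$ voters, $m\ge8$, and a solution for $n$-weighted tournaments that refines the weighted uncovered set and satisfies $\widehat\alpha_\supseteq$, some $n$-weighted tournament with $m$ candidates has a loser all of whose dMSs have size at least $\lceil n/2\rceil(m-5)^2/14$.*

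**3-Kings and Top Cycle.** A large panel can be halved by sampling, because the increase in tolerance absorbs the sampling error.

**Theorem 4.** *The panel set satisfies*

$$\mathrm{ds}_{\mathrm{PS}}(m)=O\big(m\log m\,(\log\log m)^4\big).$$

*Moreover, given $m\ge2$ and a solution $S$ that refines TC and satisfies $\widehat\alpha_\supseteq$, we have $\mathrm{ds}_S(m)\ge m-1$.*

*Proof of the upper bound.* Let $l\notin\mathrm{PS}(G)$, and let $P$ be a panel of smallest size $r$ that dismisses $l$. To bound $r$, we may assume $r\ge2$. Let $r'=\lfloor r/2\rfloor\ge r/3$ and $\lambda=\log_2r\ge1$. Then

$$\varepsilon:=\tau(r')-\tau(r)\ \ge\ \frac1{100}\Big(\frac1\lambda-\frac1{\lambda+1}\Big)\ \ge\ \frac1{200\lambda^2}.$$

Form $P'$ by drawing $r'$ members of $P$ uniformly and independently. For each $z$, the value $g(P',z)$ is an average of $r'$ independent variables in $[-1,1]$ with mean $g(P,z)$. By Hoeffding's inequality [15], it differs from this mean by more than $\varepsilon$ with probability at most $2e^{-r'\varepsilon^2/2}$.

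Suppose that $2m\,e^{-r'\varepsilon^2/2}<1$. Then some $P'$ satisfies $|g(P',z)-g(P,z)|\le\varepsilon$ for all $z$. Its members are members of $P$, and $\tau(r')=\tau(r)+\varepsilon$, so $P'$ satisfies (P1), (P2) and (P3). This contradicts the minimality of $r$.

Therefore $r'\varepsilon^2/2\le\ln(2m)$, which gives

$$r\le240000\,(\log_2r)^4\ln(2m).$$

Since $(\log r)^4=O(\sqrt r)$, we first get $r=O(\log^2m)$. Substituting this into the right-hand side gives $r=O(\log m\,(\log\log m)^4)$.

Let $\mathcal X$ consist of the edges of $G$ incident to $l$ or to a member of $P$. These edges determine $D[l]$ and every value $g(P,z)$. So in every completion of $\mathcal X$, the multiset $P$ is a panel that dismisses $l$. Finally, $|\mathcal X|\le(r+1)(m-1)$. ∎

## 6 Conclusion

The strong superset property reverses the comparison between the uncovered set and the top cycle found in [12]. Under this property, every refinement of the uncovered set must sometimes disclose a constant fraction of the tournament to explain one defeat. If winners are only required to be 3-kings, full stability is compatible with explanations of almost linear size.

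Two quantitative gaps remain. For refinements of the uncovered set, the best constant in front of $m^2$ lies between $1/14$ and $1/4$. For refinements of the top cycle, we do not know whether the strong superset property is compatible with supports of size $O(m)$.

The advantage of the panel set is asymptotic, as our constants are large. It can be computed in quasi-polynomial time by enumerating the small panels from the proof of Theorem 4. It would be useful to find a polynomial-time stable refinement of the top cycle with equally short explanations.

## Appendix: Proofs for Section 5

**Proof of the upper bound in Theorem 3.** Let $B=\mathrm{MC}(G)$ and $l\notin B$. For each $y\notin B$, choose $w_y\in B$ that covers $y$ in $G[B\cup\{y\}]$, and put the edge $w_y\to y$ in $\mathcal X$. For each $x\in B\setminus\{w_y\}$, at least one of $x\to y$ and $w_y\to x$ is an edge of $G$. Put one such edge in $\mathcal X$. Then

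$$|\mathcal X|\le|B|(m-|B|)\le\lfloor m^2/4\rfloor.$$

In every completion $G'$ of $\mathcal X$, each $w_y$ still covers $y$ in $G'[B\cup\{y\}]$. So $B$ is a covering set of $G'$. By Dutta's theorem, $\mathrm{MC}(G')\subseteq B$, and $l$ loses in $G'$. ∎

**Proof of Corollary 1.** In $G_{p,q}$, the candidate $a_{p+1}$ is uncovered. Indeed, it beats every later candidate, reaches $a_i$ through $b_i$, and reaches $c_i$ and $h_i$ through $d_i$. All the $h_i$ are covered, and they are the only defenders of $l$ against $a_{p+1}$. Hence $l\notin\mathrm{UC}^2(G_{p,q})$, and so $l\notin S(G_{p,q})$.

Since BP is a stable refinement of UC, Lemma 2 and Theorem 1 give $l\in\mathrm{BP}(G^{i,y})\subseteq S(G^{i,y})$. The count in the proof of Theorem 3 now applies. ∎

**Proof of Corollary 2.** Let $S$ be the weighted solution. For an unweighted tournament $H$, let $H^{(n)}$ give weight $\lfloor n/2\rfloor+1$ to each edge of $H$ and weight $\lceil n/2\rceil-1$ to its reverse. The map $H\mapsto S(H^{(n)})$ is a tournament solution that refines UC and satisfies $\widehat\alpha_\supseteq$. Choose $p$ and $q$ as in the proof of Theorem 3. Then $l$ loses in $G_{p,q}^{(n)}$ and wins in every $(G^{i,y})^{(n)}$.

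Let $\mathcal X$ be a dMS for $l\notin S(G_{p,q}^{(n)})$. If both edges of some $F_{i,y}$ had weight at most $\lceil n/2\rceil-1$ in $\mathcal X$, then $(G^{i,y})^{(n)}$ would be a completion of $\mathcal X$, a contradiction. So each of the disjoint sets $F_{i,y}$ contributes at least $\lceil n/2\rceil$ to $|\mathcal X|$. ∎

**Proof of the lower bound in Theorem 4.** Consider the transitive tournament with the order $a,l,z_1,\dots,z_{m-2}$. Its top cycle is $\{a\}$, so $l$ loses. Let $F_0=\{(a,l)\}$. For $1\le j\le m-2$, let $F_j$ consist of the edges entering $z_j$, other than $(l,z_j)$. These $m-1$ sets are pairwise disjoint.

Reversing $F_0$ makes the top cycle $\{l\}$, so $l$ wins.

For $j\ge1$, reversing $F_j$ gives a tournament $G'$ whose top cycle is the triangle $a\to l\to z_j\to a$. Suppose that $Z=S(G')$ is a proper subset of this triangle. Then the triangle has an edge $w\to u$ with $u\in Z\subseteq\{u,w\}$. By $\widehat\alpha_\supseteq$, the candidate $u$ wins in $G'[\{u,w\}]$. This is impossible, since the top cycle of that tournament is $\{w\}$. So $Z$ is the whole triangle, and $l$ wins.

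Lemma 1 gives the bound $m-1$. ∎
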